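\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{maintheorem}{Main Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xh}{\widehat{x}}

\title{Oblivious Fairness for Image Generation with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jalal, Karmalkar, Hoffmann, Dimakis and Price asked which fairness
guarantees an image reconstruction algorithm can give for all choices
of protected groups at once. Their answer has two halves:
Representation Demographic Parity forces perfect reconstruction, and
Conditional Proportional Representation forces Posterior Sampling.

We prove both halves in a few lines, for every prior and every
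measurement process. The impossibility half needs no calculation. The
group of all images is always represented correctly, so parity with
that group leaves no room for errors. We also give a short proof of
their reweighting theorem under an added hypothesis, and show that the
theorem is false if no hypothesis is added.
\end{abstract}

\section{Introduction}

An algorithm that sharpens a blurry photograph has to invent details,
and those details may change the apparent race or gender of the
subject. One would like such errors to be shared fairly among groups,
but there is no agreed list of groups. Jalal et al.~\cite{jalal}
therefore proposed asking for fairness \emph{obliviously}, that is, for
every collection of groups simultaneously.

A small example shows why equal error rates cannot be had in this way.
Suppose that an algorithm returns a cat for $90\%$ of cats and a dog
for $90\%$ of dogs. It treats these two groups equally. Now add a third
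group, consisting of all images. No output can leave this group, so its
success rate is $100\%$, and parity requires the same rate for cats and
for dogs. The same reasoning applies to any group, however small. This
observation is the whole idea of our impossibility proof.

\paragraph{Problem Setting.}
An image $x^*\in\R^n$ has law $P$ and is observed through a
measurement $y\in\R^m$. Their joint law is arbitrary, and
$P(\cdot\mid y)$ denotes the posterior. An algorithm is a Markov kernel
$Q$: it outputs $\xh\sim Q(\cdot\mid y)$, independently of $x^*$ given
$y$. Groups are Borel subsets of $\R^n$ and, as
in~\cite[Definition~2.1]{jalal}, they may overlap. Representation
Demographic Parity (RDP) asks that $\Pr(\xh\in U\mid x^*\in U)$ be the
same for all protected groups $U$. Conditional Proportional
Representation (CPR) asks that $Q(U\mid y)=P(U\mid y)$ for each of them.

\paragraph{Our Contributions: Obliviousness.}
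We reprove the pair of statements that Jalal et al.\ identify as their
main results.

\begin{maintheorem}[{\cite[Theorems 2.5 and 3.1]{jalal}}]
An algorithm satisfies RDP obliviously if and only if $\xh=x^*$ almost
surely. It satisfies CPR obliviously if and only if
$Q(\cdot\mid y)=P(\cdot\mid y)$ for almost every $y$.
\end{maintheorem}

The original proof of the first half has two stages. It derives a
theorem on nested partitions by computing with their confusion
matrices, and then builds such partitions around a misreconstructed
image. That image is taken to have positive probability, so the
argument as written does not cover continuous priors. Our proof uses no
auxiliary theorem, confusion matrix or construction of partitions, and
it covers all priors.

The second half is already close to the definition, and there the gain
is small. We drop the detour through total variation distance, and we
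account for the fact that the exceptional set of measurements may
depend on the group. The complete proof of both halves is in
Appendix~\ref{app:main}. It uses none of our other results.

\paragraph{Our Contributions: Partitions and Reweighting.}
For completeness we also treat the two-partition form of the
impossibility result (Theorem~\ref{thm:nested}), and obliviousness
restricted to partitions (Theorem~\ref{thm:partitions}). Finally, we
give a short proof that a reweighted prior achieves RDP on a known
partition (Theorem~\ref{thm:reweight}). The printed forms of the
two-partition and reweighting theorems need correction, as
Examples~\ref{ex:erasure} and~\ref{ex:weights} show.

\subsection{Related Work}

The definitions and the Main Theorem are due to Jalal et
al.~\cite{jalal}, and we know of no other proof of it. Later work turns
their definitions into benchmarks~\cite{laszkiewicz}, or proposes an
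alternative that compares distributions~\cite{ohayon24}. For noiseless
measurements, Ohayon et al.~\cite{ohayon23} characterize Posterior
Sampling in another way, through consistency and perfect perceptual
quality.

The idea closest to ours comes from classification. Kearns et
al.~\cite{kearns} compare each subgroup with the whole population, and
remark that an imperfect classifier is unfair to the people it
misclassifies. In reconstruction, every image may be recovered
inexactly, so that particular subgroup is of no help. We use the same
comparison with the population, together with a feature special to RDP:
the population's rate is automatically $1$.

Our reweighting proof adapts the max--min argument from Wielandt's
proof of the Perron--Frobenius theorem~\cite{wielandt}. The plan of
perturbing an extremal choice of weights is already in~\cite{jalal}.

\section{Fairness definitions and obliviousness}

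\subsection{Representation Demographic Parity}

\begin{definition}[RDP]
The \emph{rate} of a group $U$ with $P(U)>0$ is
\[
  r(U)=\Pr(\xh\in U\mid x^*\in U).
\]
An algorithm satisfies RDP on a collection $\{c_1,\dots,c_k\}$ of
groups of positive mass if $r(c_1)=\dots=r(c_k)$.
\end{definition}

\begin{definition}[obliviously]
An algorithm satisfies a fairness condition \emph{obliviously} if one
and the same kernel $Q$ satisfies it on every finite collection of
groups for which the condition is defined.
\end{definition}

The first half of the Main Theorem is the following.

\begin{restatable}[Oblivious RDP]{theorem}{thmrdp}\label{thm:rdp}
An algorithm satisfies RDP obliviously if and only if $\xh=x^*$ almost
surely.
\end{restatable}

\subsection{Restricting the groups to partitions}

One might hope to escape Theorem~\ref{thm:rdp} by forbidding overlaps.
Jalal et al.\ showed that two nested partitions already conflict. Call
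a partition $\{c_1,\dots,c_k\}$ of $\R^n$ \emph{ambiguous} if
$P(c_i\mid y)>0$ almost surely for every $i$. When the measurements
include independent, nondegenerate additive Gaussian noise, the
likelihood is everywhere positive, so every partition into groups of
positive mass is ambiguous.

\begin{restatable}[Two partitions]{theorem}{thmnested}\label{thm:nested}
Let $A_1,A_2,B$ be disjoint groups of positive mass, and let
$A=A_1\cup A_2$. An algorithm that satisfies RDP on both $\{A,B\}$ and
$\{A_1,A_2,B\}$ never confuses $A_1$ with $A_2$:
\[
  \Pr(x^*\in A_1,\ \xh\in A_2)+\Pr(x^*\in A_2,\ \xh\in A_1)=0.
\]
If $\{A_1,A_2,B\}$ is an ambiguous partition, no such algorithm exists.
\end{restatable}

The first assertion is what the proof of \cite[Theorem~2.4]{jalal}
establishes, and our one-line derivation is their computation with the
denominators cleared. Their statement asserts impossibility whenever
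the measurements do not perfectly distinguish $A_1$ from $A_2$. Read
literally, that is too strong.

\begin{example}\label{ex:erasure}
Let $P$ be uniform on three images $a_1\in A_1$, $a_2\in A_2$ and
$b\in B$. The measurement reveals $x^*$ with probability $1/2$ and is
blank otherwise, so it does not perfectly distinguish $A_1$ from $A_2$.
Output $a_i$ on seeing $a_i$, output $a_1$ on seeing $b$, and output
$b$ on a blank. Then $r(A_1)=r(A_2)=r(A)=r(B)=1/2$.
\end{example}

Partitions alone force perfect reconstruction for all but the smallest
priors.

\begin{restatable}[All partitions]{theorem}{thmpartitions}\label{thm:partitions}
Suppose that the support of $P$ has at least three points. If an
algorithm satisfies RDP on every partition of $\R^n$ into two or three
groups of positive mass, then $\xh=x^*$ almost surely.
\end{restatable}

Three points are needed. If $P$ is supported on two images, choosing
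between them by a fair coin satisfies RDP on every partition. So any
proof of Theorem~\ref{thm:rdp} for all priors must use collections
other than partitions.

\subsection{Conditional Proportional Representation}

\begin{definition}[CPR]
An algorithm satisfies CPR on $\{c_1,\dots,c_k\}$ if, for almost every
$y$, we have $Q(c_i\mid y)=P(c_i\mid y)$ for all $i$.
\end{definition}

The null set of measurements here is allowed to depend on the
collection.

\section{Posterior Sampling}

Posterior Sampling is the algorithm $Q(\cdot\mid y)=P(\cdot\mid y)$.
The second half of the Main Theorem characterizes it.

\begin{restatable}[Oblivious CPR]{theorem}{thmcpr}\label{thm:cpr}
An algorithm satisfies CPR obliviously if and only if
$Q(\cdot\mid y)=P(\cdot\mid y)$ for almost every $y$.
\end{restatable}

\subsection{Reweighting the prior}

If a partition is known in advance, one can aim for RDP by sampling
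from the posterior of a different prior, with the same measurement
process.

\begin{restatable}[Reweighting]{theorem}{thmreweight}\label{thm:reweight}
For every ambiguous partition $\{c_1,\dots,c_k\}$ there are positive
weights $\lambda_1,\dots,\lambda_k$ with sum $1$ such that Posterior
Sampling for the prior $\sum_i\lambda_iP(\cdot\mid c_i)$ satisfies RDP
on that partition.
\end{restatable}

The argument in~\cite{jalal} minimizes the ratio of the largest rate to
the smallest over an auxiliary set of weights. It then splits the
groups at the square root of this ratio and rescales one side by its
fourth root. We maximize the smallest rate and move a single weight.

This result appears as \cite[Theorem~3.5]{jalal} for arbitrary
partitions. In that generality it is false, even if every two groups
can be confused.

\begin{example}\label{ex:weights}
Take three groups of positive mass. Images in $c_1$ and $c_2$ always
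give $y=0$. Images in $c_3$ give $y=0$ with probability $1/3$, and
$y=1$ otherwise. For any positive weights the measurement $y=1$
identifies $c_3$, so $r(c_3)\ge2/3$. But
$r(c_1)+r(c_2)=Q(c_1\mid 0)+Q(c_2\mid 0)\le1$, so the three rates are
never equal.
\end{example}

\section{Limitations}

The Main Theorem is not new, and its original proofs were not long. Our
simplification of it lies mostly in the RDP half. All the results
concern exact fairness and an exactly known prior, and say nothing about
approximate samplers. The ambiguity hypothesis, which the Main Theorem
does not use, is sufficient for reweighting but not necessary: if $y$
determines the group, then all positive weights work.

\section{Conclusion}

Both halves of the Main Theorem follow by testing fairness on a
countable family of boxes. Under RDP each box must have the rate of the
whole space, so the reconstruction cannot leave any box that contains
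the true image. Under CPR each box must receive its posterior
probability, and these probabilities determine the algorithm.

\appendix
\section{Proofs}

\subsection{The Main Theorem}\label{app:main}

A \emph{box} is a set $\prod_{i=1}^n(a_i,b_i]$ with rational endpoints.
There are countably many boxes. The only outside fact we use is that
two Borel probability measures on $\R^n$ that agree on all boxes are
equal. This is the standard uniqueness theorem for a generating family
closed under intersection~\cite[Theorem~3.3]{billingsley}.

\thmrdp*
\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Since $r(\R^n)=1$, RDP on $\{U,\R^n\}$ gives $r(U)=1$, that is,
\begin{equation}\label{eq:stay}
  \Pr(x^*\in U,\ \xh\notin U)=0.
\end{equation}
This also holds trivially when $P(U)=0$. Whenever $\xh\ne x^*$, some
box contains $x^*$ but not $\xh$, so a union bound over boxes gives
$\Pr(\xh\ne x^*)=0$. Conversely, if $\xh=x^*$ almost surely, then every
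rate is $1$.
\end{proof}

\thmcpr*
\begin{proof}[Proof of Theorem~\ref{thm:cpr}]
For each box $U$, CPR on $\{U\}$ gives $Q(U\mid y)=P(U\mid y)$ outside
a null set of $y$. Outside the union of these countably many null sets,
$Q(\cdot\mid y)$ and $P(\cdot\mid y)$ agree on all boxes, and so are
equal. The converse is immediate from the definition of CPR.
\end{proof}

\subsection{Partitions}

\thmnested*
\begin{proof}[Proof of Theorem~\ref{thm:nested}]
The groups $A,A_1,A_2$ all have rate $r(B)$. A confusion occurs exactly
when $x^*$ and $\xh$ both lie in $A$ but not in the same $A_i$. Its
probability is therefore
\[
  r(B)\,\bigl(P(A)-P(A_1)-P(A_2)\bigr)=0.
\]
By conditional independence, this probability also equals
\[
  \E\bigl[P(A_1\mid y)\,Q(A_2\mid y)+P(A_2\mid y)\,Q(A_1\mid y)\bigr].
\]
For an ambiguous partition it follows that $Q(A\mid y)=0$ almost
surely. Then $r(A)=0$ and $r(B)=1$, contradicting RDP.
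\end{proof}

\thmpartitions*
\begin{proof}[Proof of Theorem~\ref{thm:partitions}]
Fix three points of the support, and let $\delta$ be the least distance
between them. Let $U$ be a box of diameter less than $\delta$. Its
closure misses two of the three points, so its complement splits into
two groups $V,W$ of positive mass. If $P(U)>0$, apply
Theorem~\ref{thm:nested} with $(A_1,A_2,B)=(U,V,W)$ and with $(U,W,V)$
to obtain~\eqref{eq:stay}. If $P(U)=0$, then \eqref{eq:stay} is trivial.
Whenever $\xh\ne x^*$, some box of diameter less than $\delta$ contains
$x^*$ but not $\xh$, so the same union bound finishes the proof.
\end{proof}

\subsection{Reweighting}

\thmreweight*
\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
The law of $y$ given $x^*\in c_i$ has density
$f_i(y)=P(c_i\mid y)/P(c_i)$ with respect to the law of $y$, and
$f_i>0$ almost surely. By Bayes' rule, the reweighted sampler gives
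$c_i$ the rate
\[
  r_i(\lambda)=\E\left[f_i(y)\,
    \frac{\lambda_if_i(y)}{\sum_j\lambda_jf_j(y)}\right].
\]
This formula makes sense for every nonzero $\lambda\ge0$ and is
unchanged when $\lambda$ is rescaled. It is continuous by dominated
convergence, since the integrand is at most $f_i$. It is positive
exactly when $\lambda_i>0$. Hence $\min_i r_i$ attains its maximum
$\rho>0$ over the closed simplex, at a point $\lambda$ whose coordinates
are all positive.

If $r_j(\lambda)>\rho$ for some $j$, decrease $\lambda_j$ slightly. Then
$r_j$ stays above $\rho$, and every other $r_i$ strictly increases
because its denominator decreases. After rescaling we have a point of
the simplex at which all rates exceed $\rho$, a contradiction. So all
the rates at $\lambda$ equal $\rho$.
\end{proof}

\end{document}
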